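# The Price of Blindness in Group Testing with Arbitrary Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind group testing, $d$ defective items must be found among $p$ by pooled tests whose statistical law is unknown. We study how many tests this ignorance costs when the law is an arbitrary memoryless channel from the *set* of defectives in the pool to a fixed finite alphabet. We let $d\to\infty$ with $d=o(p)$ and assume no symmetry, so the channel has exponentially many unknown parameters. The answer depends on the load $\nu$, the mean number of defectives per pool.

At bounded load, blindness has no first-order cost for recovery with $o(d)$ errors. If some non-adaptive scheme that knows the channel succeeds with $c\,d\log(p/d)$ tests, for a constant $c$, then an efficient blind scheme succeeds with $1+\varepsilon$ times as many. The blind scheme is non-adaptive if the loads follow a given finitely supported distribution, and otherwise uses one short preliminary round. For such a given distribution, the conclusion extends to exact recovery when the transition probabilities are bounded away from zero and $d$ is at most a small power of $p$. The design matters: on the Bernoulli design, the cost can exceed any fixed power of $d$.

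At large load, a cost is unavoidable. For $d=\Theta(p^\theta)$, $1\le\nu\le d/2$ and polynomially many tests, the worst-case cost for non-adaptive exact recovery is a factor $\nu$, up to polylogarithmic terms. It becomes polylogarithmic if the channel has a transitive symmetry group, or if $O(\log^2p)$ rounds are allowed.

## I. INTRODUCTION

Many inference tasks ask which few inputs of a large system drive its output. Group testing, introduced by Dorfman [1], is the basic example. Among $p$ items, $d$ are defective. A test takes a pool of items and returns an outcome whose law, the channel, depends only on the defectives in the pool. The number of tests needed depends on several modeling choices.

- **Channel:** A *count channel* depends only on how many defectives the pool contains. A general channel may depend on which ones it contains.
- **Load:** A pool of $\nu p/d$ items contains $\nu$ defectives on average. Standard designs use constant $\nu$.
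- **Recovery criterion:** Exact recovery allows no errors, and almost exact recovery allows $o(d)$.
- **Knowledge:** An *informed* scheme knows the channel, and a *blind* scheme does not.

For fixed $d$, the work of Malyutov and his collaborators treats general channels, and shows that decoding by empirical mutual information matches informed decoding; see the survey [2]. For growing $d$, general information-theoretic conditions appear in [3], [4], but sharp results have been obtained one model at a time. They cover the noiseless model [5], binary noise [6], [7], and, on particular designs, threshold tests [8], [9]. Order-wise bounds are known for monotone count channels [10], and for special non-symmetric models such as inhibitors [11] and concomitant testing [12]. These results assume a known channel.

Huleihel, Elishco and Médard [13] studied blind testing with growing $d$, for count channels on the Bernoulli design. In the noiseless and symmetric noise models with $d=\Theta(p^\theta)$, their efficient decoder is order-optimal, and as $\theta\to0$ it matches informed separate decoding [14]. They asked whether blindness causes any loss in the constant.

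We address this question with no structural assumption on the channel. A general channel has at least $2^d$ parameters, while the budget is about $d\log p$ tests, so the channel cannot be estimated first. Our results are as follows.

- **No loss at bounded load.** In the regime of $O(d\log(p/d))$ tests, we find the first-order threshold for non-adaptive almost exact recovery for every channel. The converse holds for all informed schemes with a given distribution of loads. If that distribution is fixed and finitely supported, a blind scheme attains the threshold with sublinear expected decoding time (Theorems 1 and 2). A short preliminary round finds the best bounded loads (Theorem 3).
- **Exact recovery.** In the same regime, for transition probabilities bounded away from zero, the non-adaptive scheme is order-optimal, and is within any given factor $1+\varepsilon$ of optimal for small enough $\theta$ (Theorem 4). We do not obtain the exact recovery constant for large $\theta$.
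- **Failure of the Bernoulli design.** On this design, even at constant load, blindness can cost more than any fixed power of $d$ (Theorem 5).
- **The loss at large load.** For $d=\Theta(p^\theta)$, $1\le\nu\le d/2$ and polynomially many tests, the worst-case loss for non-adaptive exact recovery lies between $\Omega(\nu/\log^2p)$ and $O(\nu\log^3p)$. Transitive symmetry, or $O(\log^2p)$ rounds, removes the factor $\nu$ (Theorem 6 and Corollary 1).

To our knowledge, the threshold in the first item is new in this generality even for informed decoders of unlimited complexity.

The main scheme repeatedly splits the population into random blocks, each with a large constant number of defectives. Within a block, the channel has few parameters and can be decoded blindly. The difficulty is that each block sees a different fragment of the channel, and most interactions between defectives are never observed. We show that a random fragment inherits *all* the information inequalities of the full channel (Lemma 1).

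Several ingredients come from earlier work. The inner decoder is the joint decoder of [13]. Concatenation and splitting into small multiple-access problems follow [15], [16], and the tree search for sublinear time follows [17], [18]. Polymatroids are standard in multiple-access theory [19]. Our hard channels adapt the random addressing functions of [20]. At large load we use random restrictions at dyadic scales, as Iyer, Tal and Whitmeyer [21] do to estimate normalized influences. The Shapley values below are an information-theoretic analogue of those quantities.

Section II fixes notation, and Section III describes the model and the schemes. The results are stated in Section IV and proved in Section V. Section VI concludes.

## II. NOTATION

Logarithms are natural unless a base is shown. We write $[d]=\{1,\dots,d\}$, $X_A=(X_j)_{j\in A}$, and $H_2$ for binary entropy. Throughout, $d\to\infty$, $d=o(p)$, and
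$$L\triangleq\log(p/d).$$
The output alphabet $\mathcal Y$ is finite and fixed. All asymptotic terms are uniform over channels. The symbol $\hat I$ denotes mutual information under an empirical distribution.

We use two standard facts. First, take $m$ i.i.d. samples of a triple $(Z,Y,Z')$ with at most $a$ possible values, where $Z$ and $Y$ are independent given $Z'$. The divergence of the empirical law from the true law is at least $\hat I(Z;Y|Z')$. The method of types therefore gives
$$\mathbb P\big[m\hat I(Z;Y|Z')\ge\lambda\big]\le(m+1)^ae^{-\lambda}.\tag{1}$$

Second, if two laws of $(Z,Y)$ are within total variation distance $t$, their values of $H(Y|Z)$ differ by at most $\omega(t)$. Here $\omega$ depends only on $|\mathcal Y|$, and $\omega(t)\to0$ as $t\to0$ [22].

## III. PROBLEM FORMULATION

There are $p$ items and $d$ *roles*. A uniformly random injection $\sigma:[d]\to[p]$ assigns the roles to items, and $\mathcal D=\sigma([d])$ is the defective set. A pool $P\subseteq[p]$ has *pattern* $x(P)\in\{0,1\}^d$, where $x_j(P)=\mathbb 1\{\sigma(j)\in P\}$. Its outcome is
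$$Y\sim W(\cdot\,|\,x(P)),$$
independently across tests. The channel $W$ is arbitrary and may change with $p$. It is *$\delta$-noisy* if $W(y|x)\ge\delta$ for all $x,y$. Three special cases are the following.

1) *Count channels:* $W$ depends only on $\sum_jx_j$. This is the model of [13].

2) *Heterogeneous defectives:* $W$ depends on $\sum_jw_jx_j$, for unknown weights such as viral loads.

3) *Inhibitors:* Each role is positive or inhibiting, and $Y=1$ exactly when the pool contains a positive role and no inhibiting role.

A scheme consists of a possibly random design and a decoder with output $\hat{\mathcal D}$. All schemes know $p$, $d$ and $\mathcal Y$, and the decoder has random access to the design. In an informed scheme both parts may depend on $W$. In a blind scheme neither does.

*Exact recovery* means $\mathbb P[\hat{\mathcal D}\ne\mathcal D]\to0$. *Almost exact recovery* means $\mathbb E|\hat{\mathcal D}\triangle\mathcal D|=o(d)$. In converse statements we assume $|\hat{\mathcal D}|\le2d$. This loses nothing for either criterion, since larger outputs can be replaced by the empty set.

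A test has *load* $\nu$ if its pool size equals $\nu p/d$ or has law $\mathrm{Bin}(p,\nu/d)$. The *profile* $\pi$ of a non-adaptive design is the law of the load of a uniformly chosen test. Every design has a profile, obtained from its actual pool sizes. For the Bernoulli$(\nu/d)$ design we may take the point mass at $\nu$.

Let $U\sim\pi$. Given $U$, let $X_1,\dots,X_d$ be i.i.d. Bernoulli$(U/d)$, and let $Y\sim W(\cdot|X)$. Define
$$F(A)\triangleq I(X_A;Y|X_{A^c},U)=H(Y|X_{A^c},U)-H(Y|X,U),\qquad A\subseteq[d].$$
For $j\notin A$,
$$F(A\cup\{j\})-F(A)=I(X_j;Y|X_{(A\cup\{j\})^c},U).\tag{2}$$
The inputs are independent given $U$, so conditioning on more of them can only increase the right side. Thus $F$ is nondecreasing and submodular. Put
$$r\triangleq\min_{A\ne\emptyset}\frac{F(A)}{|A|},\qquad \Delta_\pi(c)\triangleq\max_{A\subseteq[d]}\Big\{\frac{|A|}{d}-cF(A)\Big\}\ge0.$$

We use two blind schemes.

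**Concatenated decoding.** The parameters are $c,\xi>0$, a finitely supported $\pi$, and integers $N,M,R$. Put $K=d/N$, and assume that $K$ exceeds every load in the support of $\pi$. One *layer* has three steps.

1) Each item independently receives a uniform *block* in $[N]$ and a uniform *symbol* in $[M]$.

2) Each block receives $m=\lceil(1+4\xi)cK\log M\rceil$ tests. For each test, draw $U\sim\pi$ and then i.i.d. Bernoulli$(U/K)$ bits $Z_1,\dots,Z_M$. The pool consists of the items of the block whose symbol $v$ has $Z_v=1$.

3) In each block, a set $T\subseteq[M]$ with $|T|\le2K$ *passes* if
$$m\hat I(Z_A;Y|Z_{T\setminus A},U)\ge(1+\xi)|A|\log M\quad\text{for all }A\subseteq T.\tag{3}$$
The *list* of the block is the union of the passing sets. If this union has more than $2K$ elements, the list is empty instead.

An item is *listed* if its symbol is on the list of its block. The scheme runs $R$ independent layers and outputs the items listed in at least $(1-\xi)R$ of them. Given $U$, an item joins a test with probability $U/d$, so the expected pool sizes are those prescribed by $\pi$.

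**Separate decoding with frozen items.** Fix a load $1\le\nu\le d/2$, and put $q=\nu/d$. A *batch* has a set of eligible items, a possibly random $t\in[0,1]$, a density $q'\in\{q,1/2\}$, and a length $m$.

Each eligible item is *live* independently with probability $t$, and all other items are *frozen*. A frozen item draws one Bernoulli$(q)$ bit, which decides its membership in all $m$ pools. A live item draws a fresh Bernoulli$(q')$ bit for each pool. A live item is declared defective if the empirical mutual information between its bits and the outcomes exceeds a threshold.

## IV. MAIN RESULTS

### A. Bounded Load

We begin with the benchmark. It adapts the Fano argument of [2], [3] to arbitrary designs, and holds at any load.

**Theorem 1.** *For every informed non-adaptive scheme with $n$ tests and profile $\pi$, and every $A\subseteq[d]$,*
$$L\sum_{j\in A}\mathbb P[\sigma(j)\in\hat{\mathcal D}]\le(1+o(1))\,nF(A)+2|A|.\tag{4}$$
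*Hence exact recovery requires $n\ge(1-o(1))L/r$. If $n\le cdL$ for a constant $c$, the expected number of missed defectives is at least $(\Delta_\pi(c)-o(1))d$.*

Our main result matches this bound without knowledge of the channel.

**Theorem 2.** *Fix $c>0$, $\varepsilon\in(0,1)$ and a finitely supported $\pi$. There is a blind non-adaptive scheme with at most $(1+\varepsilon)cdL$ tests such that, for every channel,*
$$\mathbb E|\hat{\mathcal D}\triangle\mathcal D|\le\big[(1+3/\varepsilon)\Delta_\pi(c)+o(1)\big]d.$$
*Its decoding time is $O(pL)$. For any fixed $\alpha>0$, a variant has the same guarantees with expected decoding time $O(d(p/d)^\alpha)$.*

So $\Delta_\pi(c)\to0$ is necessary for informed almost exact recovery with $cdL$ tests, and sufficient for blind almost exact recovery with $(1+\varepsilon)cdL$ tests.

An informed designer can also choose the profile to suit the channel. One short round removes this advantage.

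**Theorem 3.** *Fix $c,\bar\nu>0$ and $\varepsilon\in(0,1)$. There is a blind two-round scheme with at most $(1+\varepsilon)cdL$ tests, of which $o(dL)$ are in the first round, and decoding time $O(pL)$, such that for every channel*
$$\mathbb E|\hat{\mathcal D}\triangle\mathcal D|\le\big[C_\varepsilon\inf_\pi\Delta_\pi(c)+o(1)\big]d.$$
*The infimum is over all profiles on $[0,\bar\nu]$, and $C_\varepsilon$ depends only on $\varepsilon$. In particular, the scheme achieves almost exact recovery whenever some informed non-adaptive scheme does so with $cdL$ pools of size at most $\bar\nu p/d$.*

For exact recovery we need a noise assumption.

**Theorem 4.** *Fix $c,\delta>0$, $\varepsilon\in(0,1)$ and a finitely supported $\pi$. There are $\theta_0>0$ and a blind non-adaptive scheme with*
$$n\le(1+\varepsilon)\,cd\,\max\{\log p,\ \theta_0^{-1}\log d\}$$
*that achieves exact recovery, in time $O(p\log p)$, for every $\delta$-noisy channel with $r\ge1/(cd)$.*

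For $d=\Theta(p^\theta)$ and $r=(1+o(1))/(cd)$, this is within a constant factor of Theorem 1 for every $\theta\in(0,1)$. It is within a factor $1+2\varepsilon$ for small enough $\theta$.

### B. Comparison and Examples

*1) Count channels.* Here $F(A)$ is a concave function of $|A|$, so $\Delta_\pi(c)=(1-cF([d]))^+$. For a fixed count channel at load $\nu$, the almost exact threshold is $dL/I_\nu$, where $I_\nu$ is the mutual information across the channel with Poisson$(\nu)$ input.

For symmetric noise of level $\mu$ and $\nu=\log2$, this is $dL/(\log2-H_2(\mu))$. That is the optimum over all designs, attained in [6] with a known channel. The efficient blind decoder of [13] has a constant larger by a factor $1/\log2$, even as $\theta\to0$.

*2) Inhibitors.* Let a fixed fraction $\beta\in(0,1)$ of the roles be positive, and put $u=1-e^{-\beta\nu}$ and $v=e^{-(1-\beta)\nu}$. The supermodular function $|A|/d-cF(A)$ has a unique largest maximizer, which by symmetry is a union of the two classes. Checking the three nonempty unions shows that the threshold for finding almost all $d$ items at load $\nu$ is $c^*dL$, where
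$$c^*=\max\Big\{\frac{\beta}{vH_2(u)},\ \frac{1-\beta}{uH_2(v)},\ \frac1{H_2(uv)}\Big\}.$$
The blind scheme attains it without knowing that inhibitors are present.

### C. Bernoulli Designs and Growing Load

Both the change of design and the restriction on the load are needed.

**Theorem 5.** *Let $d=\Theta(p^\theta)$ be even, with $\theta\in(0,1)$. Let $1\le\nu\le d/2$, and fix an integer $k\ge3$. There is a distribution on binary-output channels under which the following hold on average.*

1) *An informed decoder achieves exact recovery on the Bernoulli$(\nu/d)$ design with $O_k(d\log p)$ tests.*

2) *On that design with $o(d^{k/2})$ tests, every blind decoder finds only $o(d)$ defectives in expectation.*

3) *Every blind non-adaptive scheme with $o(\nu d/\log d)$ tests, whatever its pools, misses at least $(1/2-o(1))d$ defectives in expectation.*

For constant $\nu$, part 1 and Theorems 1 and 2 show that concatenated decoding achieves almost exact recovery on these channels with $O(d\log p)$ tests. By part 2, the Bernoulli design is worse by an arbitrarily large power of $d$.

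For the upper bounds, define $F$ with the single load $\nu$. For $j\in A$, the *Shapley value* $\mathrm{Sh}_j^A$ is the expected increment of $F$ at $j$ when the elements of $A$ are added to the empty set in uniformly random order.

**Theorem 6.** *Let $1\le\nu\le d/2$, $\tau\in(0,1/2]$ and $\Lambda=\log(p/\tau)$. Each of the following is achieved with probability $1-o(1)$ by a blind scheme that knows $\nu$ and $\tau$.*

1) *With $O(\Lambda^4/\tau)$ non-adaptive tests, the output is a subset of $\mathcal D$ that contains $\sigma(j)$ for every $j$ with $\mathrm{Sh}_j^{[d]}\ge\tau$.*

2) *With $O(\nu\Lambda^4/\tau)$ non-adaptive tests, the output is $\mathcal D$ whenever $r\ge\tau$.*

3) *For any $b\in[2,d]$, with $O((\log_bd)^2)$ rounds of $O(b^2\Lambda^4/\tau)$ tests each, the output is $\mathcal D$ whenever $r\ge\tau$.*

Call $W$ *transitive* if it is invariant under a permutation group that acts transitively on the roles.

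**Corollary 1.** *Let $d=\Theta(p^\theta)$ with $\theta\in(0,1)$, $1\le\nu\le d/2$, and $n\le p^{O(1)}$. Consider the channels for which some informed non-adaptive scheme of load $\nu$ achieves exact recovery with $n$ tests. Given $\nu$ and $n$, blind exact recovery is possible*

- *non-adaptively with $O(\nu n\log^3p)$ tests;*
- *non-adaptively with $O(n\log^3p)$ tests, if the channel is transitive;*
- *in $O(\log^2p)$ rounds with $O(n\log^5p)$ tests.*

*In general, the first bound cannot be replaced by $o(\nu n/\log^2p)$.*

*Proof of Corollary 1:* Theorem 1 gives $r\ge L/(2n)$ for large $p$. Apply Theorem 6 with $\tau=L/(2n)$ and $b=2$. For a transitive channel, the Shapley values are equal and sum to $F([d])$, so each is at least $r$. The last claim follows from parts 1 and 3 of Theorem 5. ∎

## V. PROOFS OF MAIN RESULTS

### A. Proof of Theorem 1

For a pool of binomial size, the pattern is i.i.d. Bernoulli. For a pool of fixed size $s=qp$, a given pattern of weight $w$ has probability
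$$q^w(1-q)^{d-w}\cdot\frac{\mathbb P[\mathrm{Bin}(p-d,q)=s-w]}{\mathbb P[\mathrm{Bin}(p,q)=s]}.$$
The ratio is at most $1+o(1)$, uniformly in $s$ and $w$. To see this, pass to a subsequence on which $\min\{s,p-s\}$ either diverges or is constant. Since $d=o(p)$, the largest value of the numerator is asymptotic to the denominator. This follows from the local limit theorem in the first case, and from the Poisson limit in the second.

Let $\Omega$ be the randomness of the scheme, and let $\nu_i$ be the load of pool $P_i$. Let $Q_\nu(\cdot|x_{A^c})$ be the law of $Y$ given $X_{A^c}=x_{A^c}$ and $U=\nu$. Bounding mutual information by the divergence from a product law gives
$$I(\sigma_A;Y^n|\sigma_{A^c},\Omega)\le\sum_{i=1}^n\mathbb E\,D_{\rm KL}\big(W(\cdot|x(P_i))\,\big\|\,Q_{\nu_i}(\cdot|x_{A^c}(P_i))\big)\le(1+o(1))nF(A).$$
The last step uses the ratio bound and the nonnegativity of divergence.

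Put $\beta_j=\mathbb P[\sigma(j)\in\hat{\mathcal D}]$. We have $H(\sigma_A|\sigma_{A^c},\Omega)\ge|A|\log(p-d)$, and
$$H(\sigma(j)|Y^n,\Omega)\le\log2+\beta_j\log(2d)+(1-\beta_j)\log p.$$
So the same mutual information is at least $L\sum_{j\in A}\beta_j-2|A|$ for large $p$. This proves (4). The two consequences follow by choosing $A$ to attain $r$ or $\Delta_\pi(c)$. ∎

### B. Random Fragments of a Channel

Fix $c,\delta>0$, $\xi\in(0,1/12]$ and a finitely supported $\pi$. Call $B\subseteq[d]$ *$c$-decodable* if
$$I(X_A;Y|X_{B\setminus A},U)\ge\frac{|A|}{cd}\qquad\text{for all }A\subseteq B.$$
For $V\subseteq[d]$, let $I_V$ denote mutual information when, given $U$, the bits $X_j$ with $j\in V$ are i.i.d. Bernoulli$(U/K)$ and all other bits are zero.

**Lemma 1.** *Let $W$ be $\delta$-noisy, let $B$ be $c$-decodable, and fix $j_0\in B$. Let $V$ contain $j_0$, and each other role independently with probability $K/d$. As $K\to\infty$, uniformly in $d\ge K$, $W$, $B$ and $j_0$, with probability tending to one,*
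$$I_V(X_A;Y|X_{(B\cap V)\setminus A},U)\ge\frac{(1-\xi)|A|}{cK}\qquad\text{for all }A\subseteq B\cap V.\tag{5}$$

*Proof:* We replace the family of inequalities by one inequality per role, and show that each survives sampling. Below, $C$ depends only on $\delta$, $|\mathcal Y|$ and $\pi$.

*Step 1: one inequality per role.* We use Edmonds' theorem [23]. Let $G$ be nondecreasing and submodular, with $G(\emptyset)=0$. If $z\ge0$ satisfies $\sum_{j\in A}z_j\le G(A)$ for all $A$, then $z$ is dominated by a convex combination of the increment vectors of $G$ along orderings of the ground set.

Apply this on $B$, with $z_j=1/(cd)$ and
$$G(A)=F(A\cup B^c)-F(B^c)=I(X_A;Y|X_{B\setminus A},U).\tag{6}$$
After reversing the orderings and using (2), we obtain a random ordering $\prec$ of $B$ such that
$$\mathbb E_\prec\,I(X_j;Y|X_{B_j},U)\ge\frac1{cd}\quad\text{for all }j\in B,\qquad B_j\triangleq\{i\in B:i\prec j\}.\tag{7}$$
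Define
$$\phi_j(V)\triangleq K\,\mathbb E_\prec\,I_{V\cup\{j\}}(X_j;Y|X_{B_j},U),$$
which depends only on $V\setminus\{j\}$.

Expand the left side of (5) by the chain rule in the order $\prec$. The term of $j$ is conditioned on a superset of $B_j\cap V$, and removing the extra inputs cannot increase it. Averaging over $\prec$ shows that the left side is at least $\sum_{j\in A}\phi_j(V)/K$. It therefore suffices to show that $\phi_j(V)\ge(1-\xi)/c$ for all $j\in B\cap V$.

*Step 2: smoothness.* A binary-input channel with rows $P_0,P_1$ and Bernoulli$(s)$ input has mutual information $s\Psi(s,P_0,P_1)$, where
$$\Psi(s,P_0,P_1)=H(P_0)-H(P_1)+\int_0^1\big\langle\nabla H(P_0+ts(P_1-P_0)),\,P_1-P_0\big\rangle\,dt.$$
This function is bounded and Lipschitz when $s\in[0,1]$ and all entries of $P_0,P_1$ are at least $\delta$. We have
$$\phi_j(V)=\mathbb E\big[U\,\Psi(U/K,P_0,P_1)\big],$$
where $P_x$ is the law of $Y$ given $X_{B_j}$, $U$ and $X_j=x$.

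Add a role $i\ne j$ to $V$, and fix $\prec$ and $U$. If $i\in B_j$, the pair $(P_0,P_1)$ changes only when $X_i=1$, which has probability $U/K$. If $i\notin B_j$, each $P_x$ moves by at most $U/K$ in total variation. Hence
$$|\phi_j(V\cup\{i\})-\phi_j(V)|\le C/K.\tag{8}$$

*Step 3: the mean.* Let $V'$ contain each role other than $j$ independently with probability $K/d$. Draw the inputs as in the definition of $I_{V'\cup\{j\}}$. In this joint law, $X_j$ is independent of $V'$ given $(X_{B_j},U)$. So
$$\mathbb E_{V'}I_{V'\cup\{j\}}(X_j;Y|X_{B_j},U)=I(X_j;Y|X_{B_j},U,V')\ge I(X_j;Y|X_{B_j},U).$$
Once $V'$ is averaged out, the inputs other than $X_j$ are i.i.d. Bernoulli$(U/d)$ given $U$. The rows $P_0,P_1$ in the last expression are therefore exactly those in (7). Only the first argument of $\Psi$ differs: it is $U/K$ here and $U/d$ there. By (7) and the Lipschitz bound,
$$\mathbb E\phi_j(V')\ge1/c-C/K.$$

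*Step 4: concentration.* Freedman's inequality [24] states that a martingale with increments bounded by $a$, and total conditional variance at most $v$, ends at least $t$ below its mean with probability at most $\exp(-t^2/(2v+2at))$.

Reveal $V'$ one role at a time. By (8), the Doob martingale of $\phi_j(V')$ has $a=C/K$ and $v\le d\cdot(K/d)\cdot(C/K)^2=C^2/K$. Forcing $j_0$ into the set changes $\phi_j$ by at most $C/K$. Thus
$$\mathbb P[\phi_j(V)<(1-\xi)/c]\le e^{-\Omega(K)}.$$
This event is independent of $\{j\in V\}$. So the expected number of failing roles in $B\cap V$ is at most $(K+1)e^{-\Omega(K)}$, which tends to zero. ∎

### C. Analysis of Concatenated Decoding

For a constant $K_0$ and large $d$, choose $N$ so that $K=d/N\in[K_0,K_0+1]$. All statements in this subsection hold conditionally on $\sigma$.

**Lemma 2.** *Fix $\eta>0$. For every sufficiently large $K_0$, and then every sufficiently large $M$, one layer has the following properties.*

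1) *For every channel, the list of a given block contains a symbol carried by no defective of that block with probability at most $\eta$.*

2) *If $W$ is $\delta$-noisy and $j$ lies in a $c$-decodable set, then $\sigma(j)$ is listed with probability at least $1-\eta$.*

*Proof:* Let $V$ be the set of roles in the block, and $S$ the set of their symbols. Chebyshev's inequality gives $\mathbb P[|V|>2K]=O(1/K)$, also when $V$ is conditioned to contain a given role. Condition on the blocks and symbols of the defectives, with $|V|\le2K$.

Suppose $A=T\setminus S$ is nonempty. Then $Z_A$ and $Y$ are independent given $(Z_{T\setminus A},U)$. Put $a=2^{2K}|\mathcal Y||\mathrm{supp}\,\pi|$. By (1) and (3), the probability that any such $T$ passes is at most
$$2^{2K}(m+1)^a\sum_{i\ge1}M^iM^{-(1+\xi)i}.$$
For fixed $K_0$ this tends to zero as $M\to\infty$, because $m=O(\log M)$. This proves part 1.

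For part 2, take the block of $\sigma(j)$, and let $B\ni j$ be $c$-decodable. By Lemma 1 we may assume (5). The symbols of $V$ are distinct with probability at least $1-2K^2/M$. In that case the tests of the block are i.i.d. samples from the law defining $I_V$.

These samples take at most $a$ values, so their empirical law converges uniformly as $m\to\infty$. With probability tending to one, every information in (5) is then estimated to within $\xi/(cK)$. For the set $T$ of symbols of $B\cap V$ and every $A\subseteq T$, we get
$$m\hat I(Z_A;Y|Z_{T\setminus A},U)\ge(1+4\xi)(1-2\xi)|A|\log M\ge(1+\xi)|A|\log M.$$
So $T$ passes. By the argument for part 1, we may also assume that every passing set lies in $S$. Then the list is not emptied, and $\sigma(j)$ is listed. ∎

**Proposition 1.** *Fix $c,\delta>0$, $\varepsilon\in(0,1)$ and a finitely supported $\pi$. There is $\gamma>0$ such that, for all large $d$ and $\ell$, concatenated decoding with at most $(1+\varepsilon)cd\ell$ tests has the following properties.*

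1) *For every channel, each non-defective is output with probability at most $e^{-(1+\gamma)\ell}$.*

2) *For a $\delta$-noisy channel, each role in a $c$-decodable set is missed with probability at most $e^{-\gamma\ell}$.*

*The lists are computed in time $O(d\ell)$. Each item is then decided in time $O(\ell)$, with an absolute constant.*

*Proof:* Take $\xi=\varepsilon/12$, apply Lemma 2 with $\eta\le\xi/4$, and increase $M$ until $M^\xi\ge4K$. Set $R=\lceil(1+3\xi)\ell/\log M\rceil$. For large $M$ and $\ell$, the number of tests is
$$RNm\le(1+4\xi)(1+5\xi)cd\ell\le(1+\varepsilon)cd\ell.$$

The block and symbol of a non-defective are independent of all lists. It is therefore listed with probability at most $2K/M$, independently across layers. It is output with probability at most
$$2^R(2K/M)^{(1-\xi)R}\le M^{-(1-2\xi)R}\le e^{-(1+\xi/2)\ell}.$$

By Hoeffding's inequality,
$$\mathbb P[\sigma(j)\text{ is listed}]\ge1-\xi/2\quad\Longrightarrow\quad\mathbb P[\sigma(j)\text{ is missed}]\le e^{-\xi^2R/2}.\tag{9}$$
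Both claims follow with $\gamma=\xi^2/(2\log M)$. Each list takes constant time, since $K$ and $M$ are bounded. ∎

### D. Proofs of Theorems 2 and 4

For Theorem 4, the condition $r\ge1/(cd)$ says that $[d]$ is $c$-decodable. Apply Proposition 1 with $\theta_0=\gamma/2$ and $\ell=\max\{\log p,\theta_0^{-1}\log d\}$. The error probability is at most $p^{-\gamma}+1/d$.

For Theorem 2, fix a small $\delta>0$. The decoder replaces each outcome by a uniform symbol with probability $\delta|\mathcal Y|$. The resulting channel is $\delta$-noisy. Denote its quantities by $F'$ and $\Delta'$. By continuity of conditional entropy,
$$\Delta'_\pi(c)\le\Delta_\pi(c)+2c\,\omega(\delta|\mathcal Y|).$$

Let $c'=(1+\varepsilon/3)c$, and let $A^*$ maximize $|A|/d-c'F'(A)$. For $A$ disjoint from $A^*$, maximality gives $F'(A\cup A^*)-F'(A^*)\ge|A|/(c'd)$. By (6), the complement of $A^*$ is $c'$-decodable for the new channel. Comparison with the empty set gives
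$$\frac{|A^*|}{d}\ge c'F'(A^*)\ge\Big(1+\frac\varepsilon3\Big)\Big(\frac{|A^*|}{d}-\Delta'_\pi(c)\Big),$$
and therefore
$$|A^*|\le(1+3/\varepsilon)\Delta'_\pi(c)\,d.\tag{10}$$

Apply Proposition 1 with $c'$, $\varepsilon/3$ and $\ell=L$. It uses at most $(1+\varepsilon/3)^2cdL<(1+\varepsilon)cdL$ tests. The expected number of errors is at most $|A^*|+2de^{-\gamma L}$.

*Sublinear time.* Fix an integer $k>1/\alpha$ and put $D=\lceil(p/d)^{1/k}\rceil$. Place the items at the leaves of $d$ complete $D$-ary trees of depth $k$, padding with dummy items. At each depth $1,\dots,k$, run an independent copy of the scheme with $\ell=\log D$, treating all items below a node as one item. The bound on the number of tests changes by a factor $1+o(1)$.

The decoder examines every node of depth one, and after that only the children of accepted nodes. Let $e_i$ be the expected number of accepted nodes of depth $i$ that contain no defective, with $e_0=0$. Then $e_i\le D^{-\gamma}(d+e_{i-1})$, so $e_i=o(d)$. The expected time is $O(dD\log D)$.

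Let $E$ be the set of roles that share their depth-one node with another role. Then $\mathbb E|E|=O(d/D)$, so $|E|=o(d)$ with high probability. Fix such a $\sigma$ and a role $j\notin E$. Couple a layer with one in which the roles of $E$ receive fresh independent blocks and symbols. The block of $j$ is identical in the two layers, except with probability at most $2|E|/N=o(1)$. If $j\notin A^*$, its node is therefore listed with probability at least $1-\xi/4-o(1)$, and (9) applies at every depth. Only $o(d)$ further errors arise.

Finally, let $\delta\to0$ slowly enough that the error terms still vanish and the constants in the running time are $(p/d)^{o(1)}$. The rate does not depend on the channel, since all the estimates are uniform. ∎

### E. Proof of Theorem 3

Patterns at loads $u$ and $u'$ can be coupled to agree with probability at least $1-|u-u'|$. So $F(A)$ is equicontinuous in the load, uniformly in $d$, $W$ and $A$. It is also bounded, and linear in $\pi$. Hence, for any $\zeta>0$, there is a finite set $\Pi$ of finitely supported profiles that approximates every profile on $[0,\bar\nu]$ to within $\zeta$ in all values $F(A)$.

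Add noise as in Section V-D, with $\delta$ small enough to change $F$ by at most $\zeta$. By (10), some $\pi\in\Pi$ has a $c'$-decodable set that omits at most $\beta d$ roles, where
$$\beta=(1+3/\varepsilon)\big(\inf_\pi\Delta_\pi(c)+2c\zeta\big).$$
Use the parameters $c'$ and $\xi=\varepsilon/36$. Choose $K_0$ and $M$ to work in Lemma 2 and Proposition 1 for all of $\Pi$, with $\eta=\min\{\zeta,\xi/4\}$ and $K/M\le\eta$.

In the first round, run one layer for each $\pi\in\Pi$. This costs $O(d)$ tests. Let $\Sigma_\pi$ be the total size of the lists, and let $s_\pi$ be the expected fraction of defectives that are listed.

False symbols contribute at most $2KN\eta=2\eta d$ to $\mathbb E\Sigma_\pi$. In expectation, at most $dK/M\le\eta d$ defectives share both block and symbol with another. Thus $|\mathbb E\Sigma_\pi-s_\pi d|\le2\eta d$.

The variable $\Sigma_\pi$ is a function of $d+N$ independent inputs: the placement of each defective, and the test and noise variables of each block. Changing one input affects at most two lists. The Efron–Stein inequality gives $\mathrm{Var}\,\Sigma_\pi=O(d)$. With high probability, then, $|\Sigma_\pi/d-s_\pi|\le3\eta$ for all $\pi\in\Pi$. On this event, the profile $\hat\pi$ with the largest $\Sigma_\pi$ satisfies
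$$s_{\hat\pi}\ge\max_{\pi\in\Pi}s_\pi-6\eta\ge1-\beta-7\eta.$$

In the second round, run concatenated decoding with $\hat\pi$ and $\ell=L$. By Markov's inequality, at most $2(\beta+7\eta)d/\xi$ roles violate the hypothesis of (9). All other errors total $o(d)$ in expectation. Letting $\zeta\to0$ slowly gives the stated bound. The last sentence of the theorem follows from Theorem 1. ∎

### F. Proof of Theorem 5

Call the first $d/2$ roles *keys*. The *address* $a$ of a pattern is its restriction to the keys, and $|a|$ is its weight. Independently for each address, draw a fair bit $g(a)$ and a set $G(a)$ that contains each non-key independently with probability $1/(2\nu)$. If $|a|<k$, the outcome is a fresh fair bit. Otherwise,
$$Y=g(a)\oplus\bigoplus_{j\in G(a)}x_j.\tag{11}$$
On the Bernoulli design with $q=\nu/d$, each address of weight at least $k$ has probability at most
$$q^k(1-q)^{d/2-k}\le(2\nu/d)^ke^{-\nu/2}=O_k(d^{-k}).\tag{12}$$

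*Part 1.* A test *refutes* a candidate injection $\sigma'$ if its address $a'$ under $\sigma'$ has $|a'|\ge k$ and (11) predicts the wrong outcome. The true injection is never refuted. The decoder outputs the image of an unrefuted injection.

Fix $\sigma'$ that differs from $\sigma$ on $\ell\ge1$ roles. At least $\ell/2$ of them are of one kind, keys or non-keys. Each pair $\{\sigma(j),\sigma'(j)\}$ meets at most two other such pairs. So we can select $\ell'=\lceil\ell/20\rceil$ differing roles of that kind whose pairs are disjoint.

For large $d$, at least $d/4$ keys have their $\sigma'$-positions outside these pairs. Let $\mathcal E$ be the event that a pool contains at least $k$ of those positions. Since $q\ge1/d$, we have $\mathbb P[\mathcal E]\ge c_k>0$. Let $S$ be the number of selected pairs with exactly one item in the pool. Then $S\sim\mathrm{Bin}(\ell',2q(1-q))$, independently of $\mathcal E$.

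Reveal the tests in order, together with $g$ and $G$ at their addresses under $\sigma$ and $\sigma'$. Suppose that $\mathcal E$ holds for the next pool, and that $a'$ has not appeared before. There are two cases.

- If the true address $a$ differs from $a'$, then $g(a')$ is independent of the outcome. The test refutes $\sigma'$ with probability $1/2$.
- If $a=a'$ and $S\ge1$, the selected roles are non-keys. The test refutes $\sigma'$ when $G(a)$ contains an odd number of the roles on which the two patterns differ. There are at least $S$ such roles.

In all cases the probability is at least $\frac12[1-(1-1/\nu)^S]$. Also $\mathbb E(1-1/\nu)^S\le(1-1/d)^{\ell'}\le1-\ell'/(2d)$. By (12), given the past, each test refutes $\sigma'$ with probability at least
$$\frac{c_k\ell}{80d}-O_k(nd^{-k})\ge\frac{c_k\ell}{100d},$$
provided that $n=O(d\log p)$. There are at most $p^{2\ell}$ candidates for each $\ell$. With $n=\lceil300c_k^{-1}d\log p\rceil$, the error probability is at most $\sum_{\ell\ge1}p^{-\ell}\to0$.

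*Part 2.* By (12), some address of weight at least $k$ repeats with probability $O_k(n^2d^{-k})=o(1)$. If none repeats, the outcomes averaged over $g$ are independent fair bits. So, up to $o(1)$ in total variation, the decoder's input is independent of $\sigma$. It finds at most $2d^2/p+o(d)=o(d)$ defectives in expectation.

*Part 3.* Condition on the pools $P_1,\dots,P_n$, and put $D_0=6(p/d)\log(nd)$. Two pools with $|P_i\triangle P_{i'}|\ge D_0$ have the same address with probability at most $e^{-D_0d/(2p)}=(nd)^{-3}$. With probability $1-o(1)$, therefore, any two pools with the same address differ in fewer than $D_0$ items. This event depends only on the positions of the keys.

Fix a non-key $j$, and condition on $G$ and on the positions of all other roles. Let $a_i$ be the address of test $i$, and let $i^*$ be the first test with that address. Define
$$\Gamma=\bigcup_{i:\ j\in G(a_i)}(P_i\triangle P_{i^*}).$$
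If $\sigma(j)\notin\Gamma$, the contribution of $j$ to (11) is constant across the tests with any one address. It is absorbed by the fair bit $g(a)$. Hence the law of the outcomes is the same for every position of $\sigma(j)$ outside $\Gamma$, and the conditional probability of finding $\sigma(j)$ is at most $(|\Gamma|+2d)/(p-d)$.

On the event above, averaging over $G$ gives $\mathbb E|\Gamma|\le nD_0/(2\nu)$. This is $o(p)$ when $n=o(\nu d/\log d)$. So each non-key is found with probability $o(1)$. ∎

### G. Proof of Theorem 6

Condition on $\sigma$. Given the live set and the frozen bits of a batch, its tests are i.i.d. Let $J_j$ be the mutual information between $X_j$ and $Y$ in one such test, with $J_j=0$ if role $j$ is frozen. The following lemma is proved in Appendix A.

**Lemma 3.** *Fix the eligible items, the law of $t$, the density $q'$, and $\tau\in(0,1/2]$. Batches with $O(\tau^{-1}\log^3(p/\tau))$ tests in total suffice for a blind decoder to output, with probability $1-O(1/p)$, a subset of $\mathcal D$ that contains $\sigma(j)$ for every $j$ with $\mathbb EJ_j\ge\tau$.*

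*Part 1.* We prove the claim for any set $A$ of eligible roles, with $\mathrm{Sh}_j^A$ in place of $\mathrm{Sh}_j^{[d]}$. Let $T_t$ contain each element of $A\setminus\{j\}$ independently with probability $t$, and put
$$f_j^A(t)=\mathbb E\big[F(T_t\cup\{j\})-F(T_t)\big].$$
This function is nonincreasing and at most $\log2$. Generating a uniform order from uniform arrival times gives Owen's formula $\mathrm{Sh}_j^A=\int_0^1f_j^A(t)\,dt$ [25]. With $q'=q$, identity (2) gives $\mathbb E[J_j|t]=tf_j^A(t)$.

Choose $t$ uniformly from $\mathcal S=\{1/2,1/4,\dots,s_0\}$, where $s_0\in(\tau/4,\tau/2]$. By monotonicity,
$$\mathrm{Sh}_j^A\le s_0+\sum_{t\in\mathcal S}tf_j^A(t).$$
So $\mathrm{Sh}_j^A\ge\tau$ implies $\mathbb EJ_j\ge\tau/(2|\mathcal S|)$. Since $|\mathcal S|=O(\Lambda)$, Lemma 3 gives the claim.

*Part 2.* Take $t=1/d$ and $q'=1/2$, with all items eligible. Role $j$ is the only live role with probability at least $1/(ed)$. In that case the frozen bits define a binary-input channel with rows $P_0,P_1$. Let $\psi(s)$ be its mutual information with Bernoulli$(s)$ input. Then $J_j=\psi(1/2)$, while $\mathbb E\psi(q)=F(\{j\})\ge\tau$.

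Put $\chi=\sum_y(P_1(y)-P_0(y))^2/(P_0(y)+P_1(y))$, omitting terms with zero denominator. Then
$$\chi\le-\psi''(s)=\sum_y\frac{(P_1(y)-P_0(y))^2}{sP_1(y)+(1-s)P_0(y)}\le\frac{\chi}{s(1-s)}.$$
Since $\psi(0)=\psi(1)=0$, it follows that $\psi(1/2)\ge\chi/8$ and $\psi(q)\le\chi H_2(q)$. Therefore
$$\mathbb EJ_j\ge\frac{\tau}{8ed\,H_2(q)}\ge\frac{\tau}{8e\nu\log(ed)}$$
for every $j$, and Lemma 3 gives the claim.

*Part 3.* In each round, apply part 1 with $\tau'=\tau/(2b^2)$, where the eligible items are those not yet found. With probability $1-o(1)$, all rounds succeed.

Put $w=\lceil\log_b(2d^2)\rceil$. Let $A_0\supseteq A_1\supseteq\dots\supseteq A_w$ be the sets of unfound roles over any $w$ consecutive rounds. Then
$$\mathrm{Sh}_j^{A_{i-1}}<\tau'\qquad\text{for all }j\in A_i,\ 1\le i\le w.\tag{13}$$
We claim that $|A_w|\le|A_0|/b$. Given this, $w(\lfloor\log_bd\rfloor+1)$ rounds find every role.

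The *level* of $j\in A_0$ is the largest $i\le w$ with $j\in A_i$. Give each role of level $i$ an independent exponential arrival time of rate $b^i$. Let $\varphi_j$ be the expected increment of $F$ at $j$ when the roles are added in order of arrival.

Let $j$ have level $i\ge1$. By time $u$, each other role of $A_{i-1}$ has arrived independently with probability at least $1-e^{-b^{i-1}u}$. Submodularity and (13) give
$$\varphi_j\le\int_0^\infty b^ie^{-b^iu}f_j^{A_{i-1}}\big(1-e^{-b^{i-1}u}\big)\,du\le b\,\mathrm{Sh}_j^{A_{i-1}}<b\tau'.$$
The middle step uses $e^{-b^iu}\le e^{-b^{i-1}u}$ and the substitution $t=1-e^{-b^{i-1}u}$.

With probability at least $1-d^2b^{-w}\ge1/2$, all of $A_w$ arrives before any role of level zero. On that event, the increments of the roles in $A_1$ sum to at least $F(A_w)\ge\tau|A_w|$. Thus
$$\frac{\tau|A_w|}{2}\le\sum_{j\in A_1}\varphi_j\le b\tau'|A_0|=\frac{\tau|A_0|}{2b},$$
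which proves the claim. ∎

## VI. CONCLUSION

At bounded load and with $O(d\log(p/d))$ tests, an arbitrary unknown channel costs nothing to first order for almost exact recovery. This requires a design suited to blind decoding, and the Bernoulli design is not one. For $d=\Theta(p^\theta)$ and polynomially many tests, the worst-case cost of non-adaptive exact recovery grows linearly with the load, up to polylogarithmic factors.

Three questions remain open. The first is whether blindness changes the exact recovery constant for general channels when $\theta$ is large. The second is the load at which the loss first appears, which our results place between constant and about $\log^2p$. The third is whether the tradeoff between rounds and tests in Theorem 6 is optimal.

## APPENDIX A: PROOF OF LEMMA 3

Let $\Lambda=\log(p/\tau)$ and $\lambda=4(|\mathcal Y|+1)\Lambda$. Let $\mathcal S=\{1/2,1/4,\dots,s_0\}$, with $s_0\in(\tau/4,\tau/2]$. For each $s\in\mathcal S$, run $\lceil12\Lambda s/\tau\rceil$ independent batches of length $m_s=\lceil4\lambda/s\rceil$. This uses $O(\Lambda^3/\tau)$ tests. Declare an item defective if, in some batch where it is live, $m_s\hat I\ge\lambda$.

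For large $p$, the number of batches and each $m_s+1$ are at most $e^{2\Lambda}$. By (1), the probability of any false positive is at most $p\,e^{2\Lambda}e^{4|\mathcal Y|\Lambda}e^{-\lambda}\le1/p$.

We next show that a batch of length $m=m_s$ with $J_j\ge s$ finds role $j$ with probability at least $1/2$. Let $P$ be the law of $(X_j,Y)$ in this batch, and let $\imath(x,y)=\log(P(x|y)/P(x))$. Since $q'\in[1/d,1/2]$, we have $\imath\le\log d$. Nonnegativity of divergence gives
$$m\hat I\ge\sum_{i=1}^m\imath(X_{j,i},Y_i)-mD_{\rm KL}(\hat P_X\|P_X).\tag{14}$$

For all $u>0$,
$$u\log^2u\le(2+\log^+u)(u\log u-u+1).$$
For $u\le1$, the right side minus the left has derivative $-\log^2u$ and vanishes at $1$. For $u=e^v\ge1$, it equals $e^v(v-2)+v+2\ge0$. Take $u=e^{\imath}$ and average under $P_X\times P_Y$. This gives $\mathbb E_P\imath^2\le(2+\log d)J_j$.

Since $mJ_j\ge4\lambda$, Chebyshev's inequality shows that the sum in (14) is below $2\lambda$ with probability at most $(2+\log d)/\lambda\le1/4$. The divergence term exceeds $\lambda$ with probability at most $(m+1)e^{-\lambda}\le1/4$. So the batch finds $j$ with probability at least $1/2$.

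Finally, $J_j\le\log2<1$ implies
$$\sum_{s\in\mathcal S}s\,\mathbb 1\{J_j\ge s\}\ge J_j-s_0.$$
If $\mathbb EJ_j\ge\tau$, the success probabilities of the batches therefore sum to at least
$$\frac{6\Lambda}{\tau}\sum_{s\in\mathcal S}s\,\mathbb P[J_j\ge s]\ge3\Lambda.$$
The batches are independent, so $j$ is missed with probability at most $e^{-3\Lambda}\le p^{-3}$. A union bound over the roles completes the proof. ∎
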